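\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\hit}{T_{\mathrm{hit}}}
\newcommand{\cov}{T_{\mathrm{cov}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\begin{center}
{\Large\bf Skew-Reflected Policies for Exploring Gridworlds}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
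We study how fast an unknown gridworld with $n$ cells can be explored by a reactive policy, which knows only its immediate surroundings and its previous move. Uniform exploration needs order $n^2$ moves in the worst case. We analyze the skew-reflected $\eps$-greedy policy (SREG), which follows the wall on its left and moves at random with probability $\eps$. For a suitable $\eps$, it tries every state-action pair of every planar gridworld within $O((n\log n)^{3/2})$ expected moves. The proof rests on an exact formula for the commute times of a non-reversible walk, in terms of effective resistances in a plane graph and in its dual. We also prove that every reactive policy needs $\Omega(n^{3/2})$ moves in the plane and $\Omega(n^2)$ moves in higher dimensions. Thus the minimax exponent of reactive exploration is $1$ in dimension one, $3/2$ in dimension two, and $2$ in all other dimensions.
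\end{abstract}

\section{Introduction}

We study exploration in a \emph{gridworld}, that is, a finite connected subgraph $G$ of $\Z^d$. Its $n$ vertices are cells and the absent lattice edges are walls. Its directed edges, called \emph{darts}, are the state-action pairs. An agent that does not know $G$ traverses one dart per move according to a policy $\pi$. Its performance is measured by
\begin{align}
\hit(\pi,G)&:=\max_{c,\,y}\ \E_c[\text{number of moves until the agent is at cell }y],\\
\cov(\pi,G)&:=\max_{c}\ \E_c[\text{number of moves until every dart has been traversed}],
\end{align}
where under $\E_c$ the agent has just traversed the dart $c$. The hitting time is the cost of finding a sparse reward, and the cover time governs the convergence of Q-learning \cite{EM03}. We are interested in \emph{reactive} policies, whose choice depends only on the current local view and the previous move. For an agent whose heading is part of the environment, these include the memoryless policies of \cite{Lit94,SJJ94}.

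The cost of exploring without a map has been studied in reinforcement learning since \cite{Whi91,KS93}; see \cite{LB18} for conditions under which random actions suffice. On a gridworld, uniformly random moves take $O(n^2)$ steps \cite{AKLLR79}, and a corridor shows that this is sharp. Options computed from the transition graph can shorten the cover time \cite{JPAK19}, but the graph must first be known or estimated. The policy of \cite{DOB21} needs no such knowledge and repeats each random action for a random duration. Its authors note that obstacles can defeat this device.

The same problem appears in the theory of automata in labyrinths. No deterministic finite automaton explores all planar mazes \cite{Bud78}. Two pebbles suffice \cite{BK78}, and an agent that stores a constant number of positions can traverse a planar subdivision in $O(n\log n)$ steps \cite{BM02}. One bit of memory suffices to patrol a grid without obstacles \cite{ARB23}. For a randomized agent with bounded memory and no markers, we know of no guarantee on general planar gridworlds better than the $O(n^2)$ of the random walk. This leaves a basic question open: \emph{can a reactive policy beat uniform exploration in the worst case, and what is the optimal rate?}

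Our answer comes from constrained sampling. Du, Feng, Tu, Wang and Zhu \cite{DFTWZ25} introduced the dynamics
\begin{equation}\label{eq:srnld}
dX_t=-(I+J)\nabla f(X_t)\,dt+\sqrt2\,dW_t+\nu^J(X_t)L(dt),\qquad \nu^J\propto(I+J)\nu,
\end{equation}
where $J$ is anti-symmetric, $\nu$ is the inner normal of the domain, and $L$ is the boundary local time. Their idea is that turning the reflection by $I+J$ breaks reversibility but keeps the Gibbs measure and the Dirichlet form. When $f\equiv0$ and $J$ is constant, \eqref{eq:srnld} is Brownian motion with a current along the walls, and it needs no knowledge of the shape of the domain.

We carry this idea over to the lattice, where travel along a wall must be paid for. An agent arriving at a planar cell orders the open directions as left, forward, right, back. The \emph{skew-reflected $\eps$-greedy policy} (SREG), denoted $\pi_\eps$, is
\begin{equation}\label{eq:sreg}
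\text{next move}=\begin{cases}\text{the first open direction}&\text{with probability }1-\eps,\\ \text{a uniformly random open direction}&\text{with probability }\eps.\end{cases}
\end{equation}
The first case reflects the incoming dart and then turns it one notch. Thus $\pi_0$ is the classical left-hand rule, which can circle an obstacle forever, and $\pi_1$ is uniform exploration. Our contributions are the following.

\begin{itemize}
\item We solve exactly a skew-reflected walk on any connected plane graph $G$ with $m$ edges (Theorem~\ref{thm:exact}). Its commute times equal
\[
2m\left(1+\frac{\eps}{1-\eps}R_G+\frac{1-\eps}{\eps}R_{G^*}\right),
\]
where $R_G$ and $R_{G^*}$ are effective resistances in $G$ and in its dual. Walls can raise $R_G$ to order $n$, but they can only lower $R_{G^*}$, which stays $O(\log n)$.

\item We deduce that SREG has hitting time $O(n^{3/2}\sqrt{\log n})$ and cover time $O((n\log n)^{3/2})$ on every planar gridworld (Theorem~\ref{thm:upper}, Corollary~\ref{cor:tuned}). A decaying $\eps$ gives the same cover time when $n$ is unknown (Corollary~\ref{cor:anytime}).

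\item We prove lower bounds for all reactive policies, even those with a compass and any fixed field of view (Theorem~\ref{thm:lower}). This determines the minimax rate in every dimension, up to logarithmic factors in the plane and up to constants elsewhere (Theorem~\ref{thm:final}).
\end{itemize}

The closest mathematical result is the identity of \cite{CRRST96}, by which the commute time of the simple random walk is $2mR_G$. Non-reversible chains obey variational principles \cite{GL14}, and adding a direction variable to speed up a walk is the idea of lifting \cite{CLP99,DHN00}. The general lifts of \cite{CLP99} are designed with knowledge of the whole graph. Our solvable walk is a classical counterpart of the network model of \cite{CC88}. Boundary currents of chiral walks are known in physics \cite{TAG21}, and such walks have been simulated in mazes \cite{OMMS26}. Pairing a plane graph with its dual is standard in discrete complex analysis \cite{Duf68}, and conjugate harmonic functions are used for oblique reflection in \cite{BCMR17}. To our knowledge, the commute time formula, the subquadratic guarantee and the lower bounds are new.

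Section~\ref{sec:main} contains the results and their proofs. We set up the walks in Section~\ref{sec:setup}, derive the exact formula in Section~\ref{sec:exact}, and prove the upper and lower bounds in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:examples} works through three examples.

\section{Main Results}\label{sec:main}

We use the following model.

\begin{assumption}[Environment]
$G$ is a connected subgraph of $\Z^d$ with $2\le n<\infty$ cells and $m$ edges. In particular, $n-1\le m\le dn$.
\end{assumption}

\begin{assumption}[Reactive Policy]
An integer $\rho\ge1$ is fixed. The \emph{view} at a cell $v$ is the set of edges of the translate $G-v$ that lie in $[-\rho,\rho]^d$. A reactive policy maps the view and the direction of the previous move to a distribution over the open directions. It may depend on an upper bound for $n$, but not otherwise on $G$.
\end{assumption}

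The lower bounds are unaffected if the agent may also bump into walls or turn on the spot. The law of its next actual move is still determined by the view and its last actual move.

We will use one standard identity \cite[Corollary 2.8]{AF02}. Consider a finite irreducible Markov chain with stationary law $\mu$, hitting times $\tau$ and return times $\tau^+$. For states $a\ne b$,
\begin{equation}\label{eq:escape}
\E_a\tau_b+\E_b\tau_a=\frac{1}{\mu(a)\,\mathbb{P}_a(\tau_b<\tau_a^+)}.
\end{equation}

\subsection{Skew reflection on a plane graph}\label{sec:setup}

In this subsection and the next, $G$ is any connected simple plane graph with $m\ge1$ edges, and $G^*$ is its dual multigraph. A dart $c$ has a tail $c^-$, a head $c^+$, a reversal $\bar c$, and a face $\ell(c)$ on its left. Let $\sigma(c)$ be the next dart clockwise around $c^-$, and define the \emph{skew reflection}
\begin{equation}\label{eq:phi}
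\varphi(c):=\sigma(\bar c).
\end{equation}
This is the first open direction in \eqref{eq:sreg} after the move $c$. Both $\sigma$ and $\varphi$ are permutations of the darts. An orbit of $\sigma$ consists of the darts with a given tail, and an orbit of $\varphi$ of the darts with a given left face.

For functions on darts, write $\langle g,h\rangle=\sum_c g(c)h(c)$, $\Sigma g=g\circ\sigma$ and $\Phi g=g\circ\varphi$. Let $\Pi$ average $g$ over each orbit of $\sigma$. With $p=\eps\in(0,1)$ and $q=1-p$, define two transition matrices:
\begin{equation}
P:=q\Phi+p\Pi,\qquad \widetilde P:=q\Phi+p\Sigma.
\end{equation}
In state $c$ the agent stands at $c^-$ and considers the move $c$. With probability $q$ it makes this move and considers $\varphi(c)$ next. Otherwise it stays in place and takes a new candidate, which is uniform under $P$ and is $\sigma(c)$ under $\widetilde P$.

\begin{lemma}\label{lem:invariant}
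Both $P$ and $\widetilde P$ are irreducible and preserve the uniform distribution on darts. The moves made under $P$, started from $\varphi(c)$, have the law of SREG after the move $c$.
\end{lemma}

\begin{proof}
The matrices $\Phi,\Sigma,\Pi$ are doubly stochastic. From $c$, both chains can reach every dart with tail $c^-$ and some dart with tail $c^+$. Since $G$ is connected, they are irreducible. Under $P$, the first candidate at a cell is accepted with probability $q$. If it is rejected, all later candidates at that cell are uniform, and so is the accepted one.
\end{proof}

Let $K$ be irreducible and doubly stochastic, and let $\sum_c s(c)=0$. The Poisson equation $(I-K)g=s$ has a solution, unique up to a constant. Set
\[
\Q_K(s):=\langle s,g\rangle=\langle g,(I-K)g\rangle .
\]

\begin{lemma}\label{lem:commute}
For darts $a\neq b$, the chain $K$ satisfies $\E_a\tau_b+\E_b\tau_a=2m\,\Q_K(\one_a-\one_b)$.
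\end{lemma}

\begin{proof}
Let $r=\mathbb{P}_a(\tau_b<\tau_a^+)$ and $g(c)=\mathbb{P}_c(\tau_a<\tau_b)/r$. Then $(I-K)g$ vanishes outside $\{a,b\}$ and equals $1$ at $a$. Its entries sum to zero, so it equals $\one_a-\one_b$. Hence $\Q_K(\one_a-\one_b)=g(a)-g(b)=1/r$, and \eqref{eq:escape} applies with $\mu(a)=1/(2m)$.
\end{proof}

\subsection{An exact formula}\label{sec:exact}

Let $L_G^\dagger$ and $L_{G^*}^\dagger$ be the pseudo-inverses of the graph Laplacians. The effective resistance is $R_G(x,y)=(\one_x-\one_y)^\top L_G^\dagger(\one_x-\one_y)$, and likewise for $G^*$. For a function $s$ on darts, define its sums over vertices and over faces:
\[
s_V(v):=\sum_{c:\,c^-=v}s(c),\qquad s_F(F):=\sum_{c:\,\ell(c)=F}s(c).
\]

\begin{theorem}\label{thm:exact}
If $\sum_c s(c)=0$, then
\begin{equation}\label{eq:exact}
\Q_{\widetilde P}(s)=\frac12\langle s,s\rangle+\frac pq\,s_V^\top L_G^\dagger s_V+\frac qp\,s_F^\top L_{G^*}^\dagger s_F.
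\end{equation}
In particular, for darts $a\ne b$ the chain $\widetilde P$ satisfies
\begin{equation}\label{eq:commute}
\E_a\tau_b+\E_b\tau_a=2m\left(1+\frac pq\,R_G(a^-,b^-)+\frac qp\,R_{G^*}(\ell(a),\ell(b))\right).
\end{equation}
\end{theorem}

The proof uses the classical splitting of a planar flow into a gradient and a dual gradient. A \emph{flow} is a function on darts with $\theta(\bar c)=-\theta(c)$. Its energy is $\mathcal{E}(\theta)=\frac12\langle\theta,\theta\rangle$, and we write $\dv\theta=\theta_V$ and $\curl\theta=\theta_F$.

\begin{lemma}\label{lem:hodge}
Every flow satisfies $\mathcal{E}(\theta)=(\dv\theta)^\top L_G^\dagger\dv\theta+(\curl\theta)^\top L_{G^*}^\dagger\curl\theta$.
\end{lemma}

\begin{proof}
For $u$ on vertices and $w$ on faces, define the flows $du(c)=u(c^-)-u(c^+)$ and $d^*w(c)=w(\ell(c))-w(\ell(\bar c))$. For every flow $\theta$,
\[
\tfrac12\langle\theta,du\rangle=u^\top\dv\theta,\qquad \tfrac12\langle\theta,d^*w\rangle=w^\top\curl\theta.
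\]
Face boundaries are closed walks, so $\curl du=0$. Hence the two families are orthogonal, and $\dv d^*w=0$. Their dimensions are the number of vertices minus one and the number of faces minus one. These add up to $m$ by Euler's formula, so every flow can be written as $\theta=du+d^*w$. Then $\dv\theta=L_Gu$, $\curl\theta=L_{G^*}w$, and $\mathcal{E}(\theta)=u^\top L_Gu+w^\top L_{G^*}w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $(I-\widetilde P)g=s$, and put $\alpha=g-\Phi g$ and $\beta=g-\Sigma g$. The Poisson equation reads
\begin{equation}\label{eq:poisson}
q\alpha+p\beta=s.
\end{equation}
By \eqref{eq:phi}, $\varphi(c)=\sigma(\bar c)$ and $\varphi(\bar c)=\sigma(c)$. Therefore $\alpha(c)+\alpha(\bar c)=\beta(c)+\beta(\bar c)$, and by \eqref{eq:poisson} both sides equal $s(c)+s(\bar c)$. It follows that $\theta:=s-\beta$ is a flow, and
\begin{equation}\label{eq:ab}
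\beta=s-\theta,\qquad \alpha=s+\frac pq\,\theta.
\end{equation}
The sum of $\beta$ over an orbit of $\sigma$ telescopes to zero, and so does the sum of $\alpha$ over an orbit of $\varphi$. Thus
\begin{equation}\label{eq:divcurl}
\dv\theta=s_V,\qquad \curl\theta=-\frac qp\,s_F.
\end{equation}
Since $\Phi$ and $\Sigma$ are permutation matrices, $\langle g,\alpha\rangle=\frac12\langle\alpha,\alpha\rangle$ and $\langle g,\beta\rangle=\frac12\langle\beta,\beta\rangle$. When we substitute \eqref{eq:ab}, the cross terms cancel:
\[
\Q_{\widetilde P}(s)=\frac q2\langle\alpha,\alpha\rangle+\frac p2\langle\beta,\beta\rangle
=\frac12\langle s,s\rangle+\left(\frac{p^2}{q}+p\right)\mathcal{E}(\theta)
=\frac12\langle s,s\rangle+\frac pq\,\mathcal{E}(\theta).
\]
Lemma~\ref{lem:hodge} and \eqref{eq:divcurl} now give \eqref{eq:exact}. Lemma~\ref{lem:commute} gives \eqref{eq:commute}.
\end{proof}

\begin{remark}
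This proof is the lattice version of a computation for \eqref{eq:srnld}, which we sketch as motivation only. Take $f\equiv0$, a smooth bounded planar domain, and $J=\lambda J_0$ with $J_0$ a quarter turn. The Poisson equation says that the field $\Theta=(I+J^\top)\nabla g$ satisfies $\int\Theta\cdot\nabla\chi=\int s\chi$ for all $\chi$. If $\chi$ is constant on each boundary component, it follows that $\int\Theta\cdot J_0\nabla\chi=-\lambda\int s\chi$. Since $|\Theta|^2=(1+\lambda^2)|\nabla g|^2$, the Helmholtz decomposition yields
\[
\int sg=\frac{\mathcal N(s)+\lambda^2\mathcal D(s)}{1+\lambda^2}.
\]
Here $\mathcal N(s)=\sup_\chi\left(2\int s\chi-\int|\nabla\chi|^2\right)$, and $\mathcal D(s)$ is the same supremum over $\chi$ constant on each boundary component. Strong skew reflection therefore turns walls from insulators into conductors. In \eqref{eq:exact}, the ratio $q/p$ plays the role of $\lambda$.
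\end{remark}

\subsection{Upper bounds}\label{sec:upper}

We return to planar gridworlds. Let $R(G):=\max_{x,y}R_G(x,y)$. It is at most the diameter of $G$, so $R(G)<n$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every planar gridworld and every $\eps\in(0,1/2]$,
\[
\hit(\pi_\eps,G)\le B:=12n\left(2\eps R(G)+\frac{5+4\log n}{\eps}\right),\qquad \cov(\pi_\eps,G)\le CB\log n.
\]
\end{theorem}

Two lemmas are needed. The first transfers Theorem~\ref{thm:exact} to SREG.

\begin{lemma}\label{lem:compare}
If all degrees are at most $4$ and $\sum_cs(c)=0$, then $\frac13\Q_{\widetilde P}(s)\le\Q_P(s)\le3\Q_{\widetilde P}(s)$.
\end{lemma}

\begin{proof}
Write $A=\Q_P(s)$ and $\widetilde A=\Q_{\widetilde P}(s)$. Let $(I-P)g=s$ and $(I-\widetilde P^\top)h=s$. If $(I-\widetilde P)\widetilde g=s$, then $\langle s,\widetilde g\rangle=\langle h,(I-\widetilde P)\widetilde g\rangle=\langle h,s\rangle$. Hence $\widetilde A=\langle h,s\rangle=\langle h,(I-\widetilde P)h\rangle$.

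Put $g_0=g-\Pi g$ and $h_0=h-\Pi h$. The matrix $\Pi$ is an orthogonal projection with $\Sigma\Pi=\Pi\Sigma=\Pi$, so
\[
A=\langle h,(I-\widetilde P)g\rangle=\langle h,s\rangle+p\langle h,(\Pi-\Sigma)g\rangle=\widetilde A-p\langle h_0,\Sigma g_0\rangle.
\]
The quadratic form of $I-\Phi$ is non-negative, which gives $A\ge p\|g_0\|^2$ and $\widetilde A\ge p\langle h_0,(I-\Sigma)h_0\rangle$. The eigenvalues other than $1$ of a cyclic shift of length at most $4$ have non-positive real part. Hence $\langle h_0,\Sigma h_0\rangle\le0$ and $\widetilde A\ge p\|h_0\|^2$. By the Cauchy--Schwarz inequality, $|A-\widetilde A|\le(A\widetilde A)^{1/2}\le(A+\widetilde A)/2$, and the claim follows.
\end{proof}

The second lemma shows that the dual resistance is small whatever the walls are.

\begin{lemma}\label{lem:dual}
In a planar gridworld, $R_{G^*}(F,F')\le5+4\log n$ for all faces $F,F'$.
\end{lemma}

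\begin{proof}
Identify the unit squares of the plane with a copy of $\Z^2$. Each square lies in one face, and adjacent squares lie in the same face unless their common side is an edge of $G$. Take a finitely supported unit flow between two squares, and keep only its values across edges of $G$. The result is a unit flow in $G^*$ between the corresponding faces, with no more energy. By Thomson's principle, its energy bounds the resistance between those faces. In particular, adjacent squares give resistance at most $1$.

For squares $(0,0)$ and $(k,k)$ with $1\le k\le n$, use the standard P\'olya urn flow. From $(i,j)$ with $i,j\ge0$ and $i+j=l<k$, send $\frac{i+1}{(l+1)(l+2)}$ to $(i+1,j)$ and $\frac{j+1}{(l+1)(l+2)}$ to $(i,j+1)$. Each of the $l+1$ points on level $l$ carries $1/(l+1)$, so the edges leaving that level have energy at most $1/(l+1)$. Collect the flow at $(k,k)$ symmetrically. The total energy is at most $2+2\log n$. The other diagonal directions are the same.

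Every face contains a square with a side in $G$, and two such squares differ by at most $n$ in each coordinate. Their difference is a sum of at most one unit step and two diagonal displacements $k(\pm1,\pm1)$ with $k\le n$. The triangle inequality for effective resistance completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Lambda=5+4\log n$. By Theorem~\ref{thm:exact} and Lemmas~\ref{lem:commute}, \ref{lem:compare} and~\ref{lem:dual}, every expected hitting time of $P$ is at most
\[
6m\left(1+\frac pqR(G)+\frac qp\Lambda\right)\le B,
\]
where we used $m\le2n$, $q\ge1/2$ and $1+q\Lambda/p\le\Lambda/p$. A step of $P$ makes at most one move, so Lemma~\ref{lem:invariant} gives $\hit\le B$.

Each visit of $P$ to a dart leads to its traversal with probability $q\ge1/2$. A given dart is thus traversed within $2(B+1)$ expected steps from any state. By Markov's inequality, it is traversed in each window of $W=\lceil4(B+1)\rceil$ steps with conditional probability at least $1/2$. A union bound over the darts gives
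\[
\cov\le W\sum_{j\ge0}\min\{1,2m2^{-j}\}\le W(\log_2(2m)+3).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:tuned}
If $R(G)\le r$ and $\eps=\min\{1/2,\sqrt{(\log n)/r}\}$, then $\hit(\pi_\eps,G)=O(n\sqrt{r\log n}+n\log n)$. With $r=n$, every planar gridworld with at most $n$ cells satisfies
\[
\hit(\pi_\eps,G)=O\big(n^{3/2}\sqrt{\log n}\big),\qquad \cov(\pi_\eps,G)=O\big((n\log n)^{3/2}\big).
\]
\end{corollary}

\begin{proof}
Substitute $\eps$ into Theorem~\ref{thm:upper}, noting that $r\le4\log n$ when $\eps=1/2$.
\end{proof}

For comparison, uniform exploration has $\hit(\pi_1,G)\ge(n-1)R(G)$ by \cite{CRRST96}. Up to logarithms, a well-tuned SREG thus replaces $R(G)$ by its square root on each instance. A clock can replace the knowledge of $n$.

\begin{corollary}\label{cor:anytime}
For $k=1,2,\dots$, run SREG for $2^k$ moves with $\eps_k=\min\{1/2,k2^{-k/3}\}$. On every planar gridworld, the expected cover time is $O((n\log n)^{3/2})$.
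\end{corollary}

\begin{proof}
Let $T_0=C_1(n\log n)^{3/2}$ for a large constant $C_1$, and let $T=2^k\ge T_0$. Then $k\ge\log n$ and $\eps_k=kT^{-1/3}$. By Theorem~\ref{thm:upper} and Markov's inequality, the conditional probability that epoch $k$ misses some dart is
\[
O\left(\frac{k\,n^2\log n}{T^{4/3}}+\frac{n\log n}{T^{2/3}}\right).
\]
With $k=\log_2T$, both terms decrease for $T\ge T_0$. At $T_0$ they tend to zero as $C_1\to\infty$, uniformly in $n$. So we may assume that each such epoch fails with probability at most $1/4$. The expected cover time is then $O(T_0\sum_{j\ge0}2^j4^{-j})=O(T_0)$.
\end{proof}

\begin{remark}
Consider Q-learning with deterministic rewards in $[0,1]$, discount $\gamma$, zero initialization and unit step size. Its sup-norm error never increases, and it contracts by $\gamma$ each time all darts have been updated. With SREG as the behavior policy, error $\eta$ is therefore reached after $O\big((n\log n)^{3/2}\big\lceil\frac1{1-\gamma}\log\frac1{(1-\gamma)\eta}\big\rceil\big)$ expected moves. Uniform exploration can need $\Omega(n^2)$ moves to see the first reward.
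\end{remark}

\subsection{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\ge2$. There are $c_0,n_0>0$, depending only on $d$ and $\rho$, such that for every $n\ge n_0$ and every reactive policy $\pi$, some gridworld $G$ with at most $n$ cells satisfies
\[
\hit(\pi,G)\ge c_0n^{3/2}\quad\text{if }d=2,\qquad \hit(\pi,G)\ge c_0n^2\quad\text{if }d\ge3.
\]
\end{theorem}

We will show that a policy either turns back often, and is then slow on a tree, or almost always follows a wall, and then rarely enters a small room. We first remove the dependence on $\rho$.

The \emph{type} of a cell is its set $S$ of open sides. Call a policy \emph{simple} if it is given by stochastic matrices $M_S$, where $M_S(i,j)$ is the probability of leaving a cell of type $S$ through side $j$ after entering through side $i$.

\begin{lemma}\label{lem:simple}
It suffices to prove Theorem~\ref{thm:lower} for simple policies.
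\end{lemma}

\begin{proof}
Given a gridworld $G_0$, dilate it by the factor $2\rho+1$, so that edges become straight paths. Call the result $G$. The \emph{block} of a cell $v$ of $G_0$ consists of the cells of $G$ within sup-distance $\rho$ of $(2\rho+1)v$. The blocks partition $G$ and have at most $2d\rho+1$ cells each. They are joined by single edges that correspond to the edges of $G_0$.

A cell in the block of $v$ sees only points within sup-distance $2\rho$ of $(2\rho+1)v$. This part of $G$ is determined by the type of $v$. Hence the law of the exit side from a block depends only on the type and the entry side.

If the agent can remain forever in a block of some type $S$, then $\hit=\infty$ on the dilation of the star with center of type $S$. Otherwise these laws define a simple policy $\pi'$, which describes the sequence of blocks visited. Each change of block is a move, so $\hit(\pi,G)\ge\hit(\pi',G_0)$.
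\end{proof}

The next lemma is a law of resistances in series. It needs neither reversibility nor a uniform stationary distribution. Suppose that deleting edges $e_0,\dots,e_k$, with $k\ge1$, splits $G$ into components $U_0,\dots,U_{k+1}$, where $e_i$ joins $U_i$ to $U_{i+1}$. Let $e_i^\rightarrow$ be the dart pointing into $U_{i+1}$, and let $e_i^\leftarrow$ be its reversal. For $1\le i\le k$, let $a_i$ be the probability that an agent entering $U_i$ by $e_{i-1}^\rightarrow$ leaves by $e_i^\rightarrow$. Let $b_i$ be the probability that an agent entering by $e_i^\leftarrow$ leaves by $e_{i-1}^\leftarrow$.

\begin{lemma}\label{lem:series}
Let $\pi$ be reactive with $\hit(\pi,G)<\infty$. Then all $a_i,b_i$ are positive. Define $w_0=1$ and $w_i=w_{i-1}a_i/b_i$. We have
\begin{equation}\label{eq:series}
\hit(\pi,G)\ge\Bigg(\sum_{i=0}^kw_i\Bigg)\Bigg(\sum_{i=1}^k\frac{1-a_i}{a_iw_{i-1}}\Bigg)\ge\Bigg(\sum_{i=1}^k\sqrt{1-a_i}\Bigg)^2.
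\end{equation}
\end{lemma}

\begin{proof}
Every cell is reached almost surely from every dart. So each $U_i$ is left almost surely, and $a_i,b_i>0$. Observe the agent only when it traverses one of the $e_i$. This gives an irreducible chain on $2(k+1)$ darts, in which $e_0^\leftarrow$ is followed by $e_0^\rightarrow$ and $e_k^\rightarrow$ by $e_k^\leftarrow$. Because $w_{i-1}a_i=w_ib_i$, the measure that gives mass $w_i$ to both darts of $e_i$ is invariant.

Let $x_i$ and $y_i$ be the probabilities of hitting $e_k^\rightarrow$ before $e_0^\leftarrow$, starting from $e_i^\rightarrow$ and $e_i^\leftarrow$ respectively. Then $x_k=1$ and $y_0=0$. With $D_i=x_i-y_{i-1}$, conditioning on one step gives
\[
x_{i-1}-y_{i-1}=a_iD_i,\qquad x_i-y_i=b_iD_i.
\]
Hence $z:=w_i(x_i-y_i)$ does not depend on $i$, and it equals $w_0x_0$. Moreover,
\[
1\ge x_k-x_0=\sum_{i=1}^k(1-a_i)D_i=z\sum_{i=1}^k\frac{1-a_i}{a_iw_{i-1}}.
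\]
By \eqref{eq:escape}, the commute time of the observed chain between $e_0^\leftarrow$ and $e_k^\rightarrow$ is $2\sum_iw_i/(w_0x_0)=2\sum_iw_i/z$. Each of its two legs ends at the first arrival at a fixed cell, so it is at most $2\hit$. This proves the first inequality. The second follows from the Cauchy--Schwarz inequality and $a_i\le1$.
\end{proof}

Fix a simple policy $\pi$, and consider only the types that lie in the plane of the first two coordinates. Define its \emph{backtracking rate}
\begin{equation}\label{eq:delta}
\delta:=\max\left\{\max_{|S|\in\{2,3\},\ i\in S}M_S(i,i),\ \ \max_{|S|=3,\ i\ne j}M_S(i,j)M_S(j,i)\right\}.
\end{equation}

\begin{lemma}\label{lem:tree}
For $n\ge121$, some planar gridworld with at most $n$ cells has $\hit\ge\lfloor n/121\rfloor^2\delta$.
\end{lemma}

\begin{proof}
Let $S$ and $i$ attain \eqref{eq:delta}. If $|S|=3$, let $j$ be the other maximizing index, or any other side of $S$ if the maximum is a diagonal entry. Let $l$ be the remaining side of $S$.

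There is a simple lattice path in $[-5,5]^2$ from $(-5,0)$ to $(5,0)$ that enters the origin through side $i$, leaves through side $l$, and avoids the other two neighbors of the origin. To build it, grow two arms outward along the half-axes $i$ and $l$. On the boundary of $[-r,r]^2$, either arm can be rerouted to any unoccupied half-axis, along the arc that avoids the other arm. At $r=2$, move the outgoing arm off the western half-axis if necessary. At $r=3$, move the incoming arm to the west. At $r=4$, move the outgoing arm to the east.

If $|S|=3$, attach a leaf at side $j$ of the origin. Join $\lfloor n/121\rfloor$ translates of this tile in a row, and let the edges $e_0,e_1,\dots$ be those of the resulting long path. An agent entering a copy of the origin through side $i$ turns back at once with probability $M_S(i,i)$. If there is a leaf, the agent turns back after one visit to it with probability $M_S(i,j)M_S(j,i)$. Each copy therefore contributes at least $\sqrt\delta$ to the last sum in \eqref{eq:series}.
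\end{proof}

The \emph{room} is the $8$-cycle bounding $[0,2]\times[-1,1]$, together with an entrance edge from $(-1,0)$ to $(0,0)$ and an exit edge from $(2,0)$ to the center $(1,0)$. Its two junctions $(0,0)$ and $(2,0)$ have the same type: north, south and west.

\begin{lemma}\label{lem:room}
Let $\delta\le1/36$. An agent that enters the cycle by the entrance leaves it by the exit with probability at most $18\delta$. The same holds for the room rotated by a half turn.
\end{lemma}

\begin{proof}
Let $M$ be the matrix of the two junctions. For each side $i$, choose $\kappa(i)\ne i$ with $M(i,\kappa(i))\ge(1-\delta)/2\ge1/3$. If $\kappa(\kappa(i))=i$, then $\delta\ge1/9$, which is false. A self-map of three points with no fixed point and no $2$-cycle is a $3$-cycle. Also, $M(\kappa(i),i)\le3\delta$ by \eqref{eq:delta}. In every row, the two entries not selected by $\kappa$ thus sum to at most $4\delta$.

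Suppose that the agent follows $\kappa$ at the junctions and never turns back elsewhere. Assume that $\kappa$ is west $\to$ north $\to$ south $\to$ west. The agent runs along the top of the cycle, enters $(2,0)$ from the north, and continues south. It then enters $(0,0)$ from the south and leaves by the entrance. The other $3$-cycle gives the mirror image. This route has three decisions at junctions and six elsewhere, so the agent deviates from it with probability at most $3\cdot4\delta+6\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:simple} we may take $\pi$ simple. We may also assume that $\hit<\infty$ on all the gridworlds below. If $\delta>1/36$, Lemma~\ref{lem:tree} gives $\hit=\Omega(n^2)$. So let $\delta\le1/36$.

Let $d=2$. Attach a room to a straight horizontal corridor of $k=n-9$ cells. Let $e_0,\dots,e_{k-1}$ be the edges leading along the corridor to the cycle, and let $e_k$ be the exit. For $1\le i<k$, the pairs $(a_i,b_i)$ all equal the same pair $(a,b)$. A half turn of the gridworld exchanges $a$ and $b$, so we may assume $a\le b$. Then $w_0\ge\dots\ge w_{k-1}$. By \eqref{eq:series} and Lemma~\ref{lem:room}, we have $\delta>0$ and
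\[
\hit\ge kw_{k-1}\cdot\frac{1-a_k}{a_kw_{k-1}}\ge\frac{n-9}{36\,\delta}.
\]
The larger of this bound and that of Lemma~\ref{lem:tree} is at least their geometric mean, $\lfloor n/121\rfloor\sqrt{n-9}/6$.

Let $d\ge3$, with all coordinates after the third set to zero. Place $N=\lfloor(n-1)/13\rfloor$ rooms at spacing $4$ along the first axis. Join the center of each room to the entrance of the next by a translate of the path
\[
(1,0,0),\ (1,0,1),\ (2,0,1),\ (3,0,1),\ (3,0,0).
\]
Let the $e_i$ be the edges outside the cycles, in order. By Lemma~\ref{lem:room}, each cycle has $1-a_i\ge1/2$. Hence \eqref{eq:series} gives $\hit\ge N^2/2$.
\end{proof}

\begin{remark}
Both resources that SREG uses are necessary. A policy that ignores its previous move has $a_i+b_i=1$ in the interior of a straight corridor, so \eqref{eq:series} gives $\Omega(n^2)$ in one of the two directions. A reactive policy that does not depend on $n$ has a fixed $\delta$. It needs $\Omega(n^2)$ moves if $\delta>0$, and it never reaches the center of the room if $\delta=0$.
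\end{remark}

We can now state the minimax rates. Let $\mathsf H_d(n)=\inf_\pi\sup_G\hit(\pi,G)$, over reactive policies and gridworlds in $\Z^d$ with at most $n$ cells. Define $\mathsf C_d(n)$ in the same way from $\cov$.

\begin{theorem}\label{thm:final}
For fixed $d$ and $\rho$, as $n\to\infty$:
\begin{center}
\begin{tabular}{cccc}
\toprule
dimension & lower bound for both & $\mathsf H_d(n)$ & $\mathsf C_d(n)$\\
\midrule
$d=1$ & $\Omega(n)$ & $O(n)$ & $O(n)$\\
$d=2$ & $\Omega(n^{3/2})$ & $O(n^{3/2}\sqrt{\log n})$ & $O((n\log n)^{3/2})$\\
$d\ge3$ & $\Omega(n^2)$ & $O(n^2)$ & $O(n^2)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Note that $\hit\le\cov$. For $d=1$, turning back only at dead ends covers a path in $2m$ moves, and its length gives the lower bound. The other lower bounds are Theorem~\ref{thm:lower}, and the planar upper bounds are Corollary~\ref{cor:tuned}.

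For $d\ge3$, use uniform exploration and the argument of \cite{AKLLR79}. Every dart has mean return time $2m$, so an agent at its tail traverses it within $2m$ expected moves. Summing along a closed walk that uses every dart once gives $\cov\le4m^2$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Mazes without loops}
If $G$ is a tree of diameter $D$, it has a single face and the dual term in \eqref{eq:commute} vanishes. Lemma~\ref{lem:compare} gives $\hit(\pi_\eps,G)\le6m(1+2\eps D)$ for $\eps\le1/2$. The left-hand rule therefore keeps its linear hitting time when its moves are replaced by random ones at any rate up to $1/D$.

\subsection{An open square}
Here $R(G)=\Theta(\log n)$, and Theorem~\ref{thm:upper} with $\eps=1/2$ gives $\hit=O(n\log n)$. A small $\eps$ is harmful. The face on the agent's left changes only on a random move, and there are $\Theta(n)$ faces, so $\cov=\Omega(n/\eps)$. The minimax choice of $\eps$ is thus slower than uniform exploration on this instance.

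\subsection{A corridor leading to a room}
Take the corridor and room from the proof of Theorem~\ref{thm:lower}, for which $m=n$. The resistance from the far end of the corridor to the center of the room is $(n-9)+2+1=n-6$. The two faces share eight edges, so their dual resistance is $1/8$. The commute time of $\widetilde P$ between the two dead ends is exactly
\[
2n\left(1+\frac pq(n-6)+\frac{q}{8p}\right).
\]
Its minimum over $p$ is $2n(1+\sqrt{(n-6)/2})$. The simple random walk needs $2n(n-6)$ moves for the same round trip, and the left-hand rule never completes it.

\section{Conclusion}

Skew reflection gives a reactive agent a polynomial speed-up over uniform exploration in the worst case. In the plane, it trades the resistance of the gridworld for that of its dual, which walls cannot increase. The resulting exponent $3/2$ is optimal among reactive policies, and in three or more dimensions the exponent $2$ cannot be improved. Two questions remain. Our planar bounds differ by logarithmic factors. Also, our lower bounds do not cover controllers with additional internal states, for which the best planar exponent may be smaller than $3/2$.

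\end{document}
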